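# How Much of Each Variable Should Be Entered in a Regression Equation?

Claude

*Autonomous unpublished manuscript*

For Gaussian regression with infinitely many ordered variables and unknown covariance, we find the minimax prediction error among all predictors. When the residual variances are bounded on average, the solution is exact at every sample size. The optimal predictor averages the nested least squares equations, discounting each by the leverage of the new point. Its error lies between two harmonic means of expected sums of squares. The harmonic mean is also the asymptotic answer when the bounds hold model by model, and an extension of the $S_p$ criterion attains it from the data alone. The best single equation can be worse by a factor of order $\log n$.

KEY WORDS: Regression; Prediction error; Minimax; Model averaging; Least favorable prior.

## 1. INTRODUCTION

Let $Y,X_1,X_2,\dots$ be jointly Gaussian with mean zero, and suppose

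$$Y=\sum_{j=1}^\infty \beta_jX_j+\epsilon. \tag{1.1}$$

Here $\epsilon$ is independent of the $X$'s and has variance $\sigma^2\ge0$. Every finite set of $X$'s has a nonsingular covariance matrix. The covariances, the coefficients and $\sigma^2$ are unknown. Put

$$v_p=\operatorname{var}\{Y\mid X_1,\dots,X_p\}=\sigma^2+\sigma_p^2,\qquad p=0,1,\dots,$$

and call the sequence $v$ the *profile* of the model.

The data are $n$ independent copies of $(Y,X_1,X_2,\dots)$. A *predictor* $\hat Y$ of a further response $Y_{n+1}$ is any measurable function of the data and the new $X$'s. It may be nonlinear, and it may use all the variables. Write

$$M=E\{(Y_{n+1}-\hat Y)^2\mid\text{data}\},\qquad U=E\{M\}.$$

Let $\hat Y_p$ be the least squares predictor based on the first $p$ variables, with $\hat Y_0=0$. Breiman and Freedman (1983) showed that its error is

$$U_{np}=v_p\,\frac{n-1}{n-1-p},\qquad p\le n-2, \tag{1.2}$$

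and that the $S_p$ criterion finds a nearly optimal $p$. They also observed that dropping the later variables is an abrupt form of shrinkage. This raises a larger question. Given how quickly the variables explain $Y$, what is the smallest error that any method can guarantee?

To state the answer, fix a *bound* $V_0\ge V_1\ge\cdots$ of positive numbers with limit $\sigma^2$. For a positive integer $m$, let

$$T_p=(m-p)V_p,\qquad 0\le p\le m.$$

If $v=V$, this is the expected residual sum of squares when $p$ variables are fitted to $m$ observations. Let $\bar T$ be the greatest convex minorant of $T$, and set

$$\mu_j=\bar T_{j-1}-\bar T_j,\qquad H_m(V)=m\Big/\sum_{j=1}^m\frac1{\mu_j}. \tag{1.3}$$

Thus $\mu_1\ge\cdots\ge\mu_m=V_{m-1}$ are the expected sums of squares in the sequential analysis of variance, pooled where necessary to make them decrease. Their harmonic mean is $H_m$. Define $H_m(v)$ in the same way, with $H_m(v)=0$ if $v_{m-1}=0$. Let

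$$c_0=1/\mu_1,\qquad c_p=1/\mu_{p+1}-1/\mu_p\quad(1\le p<m).$$

Now take $m=n+1$. Let $X(n,p)$ be the design matrix for the first $p$ variables, and let $x_p$ be the vector of their new values. The leverage of the new point is $\ell_p=x_p^T[X(n,p)^TX(n,p)]^{-1}x_p$, with $\ell_0=0$. Define

$$\hat Y^*=\sum_{p=0}^n\frac{c_p}{1+\ell_p}\,\hat Y_p\Bigg/\sum_{p=0}^n\frac{c_p}{1+\ell_p} \tag{1.4}$$

and

$$K_n(V)=E\Bigg\{\sum_{j=1}^{n+1}\zeta_j^2\Bigg/\sum_{j=1}^{n+1}\frac{\zeta_j^2}{\mu_j}\Bigg\},$$

where the $\zeta_j$ are independent $N(0,1)$ variables.

**Theorem 1.1.** *Let $n\ge1$ and let $V$ be any bound.*

(a) *There are constants $\gamma_p\ge0$ with $\sum_{p<m}\gamma_pV_p=K_n(V)$ such that $\hat Y^*$ has $U=\sum_{p<m}\gamma_pv_p$ in every model.*

(b) *For each $\delta>0$ there is a prior on models with error variance $\sigma^2$, satisfying $E\{v_p\}\le V_p$ for all $p$, under which every predictor has $E\{U\}\ge K_n(V)-\delta$.*

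So $\hat Y^*$ is exactly minimax over the priors whose mean profile is at most $V$, and the value is $K_n(V)$. Two consequences do not mention priors.

- For the loss $(Y_{n+1}-\hat Y)^2/\sum\gamma_pv_p$, the predictor $\hat Y^*$ has constant risk and is minimax over all models with $v_0>0$.
- Suppose some predictor satisfies $U\le\Phi(v)$ in every model, where $\Phi$ is concave and nondecreasing, as in the usual oracle inequalities. Then $\Phi(V)\ge K_n(V)$ for every bound, by Jensen's inequality.

Formula (1.2) is the limiting case where $V_0,\dots,V_{p-1}$ are infinite and the later terms are equal.

Little is lost by using weights that ignore leverage. The result is then an ordinary linear equation.

**Theorem 1.2.** *Let $n\ge2$, and let $w$ be a probability on $\{0,\dots,n-2\}$. The predictor $\sum w_p\hat Y_p$ has error*

$$G(w)=\sum_{p,q}w_pw_q\,v_{\max(p,q)}\,\frac{n-1}{n-1-\min(p,q)}. \tag{1.5}$$

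*The minimum over $w$ is $H_{n-1}(v)$. For every bound,*

$$H_{n+1}(V)\le K_n(V)\le H_{n-1}(V).$$

*Example 1.* Let the $X$'s be independent $N(0,1)$ variables and $\beta_j=1/j$. Then $\mu_j=\sigma^2+(m+O(1))/j^2$. For $\sigma=1$, the best single equation has error about $1+2/\sqrt n$, while $K_n$ is about $1+\pi/(2\sqrt n)$. For $\sigma=0$, the two errors are about $4/n$ and $3/n$. In that case the best $w_p$ is nearly proportional to $p(n-p)$, so equations of all sizes are used.

*Example 2.* With the same $X$'s, let $Y=X_1+\cdots+X_{n-2}+\epsilon$ and $\sigma=1$. Every $p\le n-2$ gives $U_{np}=n-1=\operatorname{var}Y$, so no single equation is of any use. But

$$H_{n-1}=(n-1)\Big/\Big(1+\frac13+\cdots+\frac1{2n-3}\Big),$$

which is smaller by a factor of about $\frac12\log n$.

Two questions remain. Is the answer the same when $v\le V$ is required of each model, rather than on average? And can it be attained without knowing $V$? Let $R_{np}$ be the residual mean square with $p$ variables entered.

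**The Averaged $S_p$ Criterion.** Let $\hat U(w)$ be (1.5) with each $v_p$ replaced by $R_{np}$. Call $w$ *eligible* if the largest index $q$ that it uses is at most $n-n/\log n$, and every positive weight is at least $1/\log(e+q)$. Choose an eligible $\hat w$ minimizing $\hat U$, and predict by $\sum\hat w_p\hat Y_p$.

At a point mass, $\hat U$ is the $S_p$ criterion itself.

**Theorem 1.3.** *For $0<\delta<\frac12$ there is a constant $C$, depending only on $\delta$, such that the following hold for $n\ge C$.*

(a) *In every model, with probability at least $1-\delta$, the averaged $S_p$ criterion gives*

$$M-\sigma^2\le(1+\delta)\,[H_{\lfloor(1-\delta)n\rfloor}(v)-\sigma^2]+C\sigma^2/n.$$

(b) *For every bound $V$ and every predictor, there is a model with error variance $\sigma^2$ and $v\le V$ in which, with probability at least $1-\delta$,*

$$M-\sigma^2\ge(1-\delta)\,[H_{\lceil(1+\delta)n\rceil}(V)-\sigma^2]-C\sigma^2/n.$$

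No condition is placed on the decay of the coefficients or on the signal-to-noise ratio. The predictor in (b) may be designed with $V$ in hand.

**Corollary 1.1.** *Let $V$ and $\sigma$ vary with $n$, and write $H_n=H_n(V)$. Suppose $H_n=O(V_{2n})$ and $n(H_n-\sigma^2)/H_n\to\infty$. Uniformly over the models with error variance $\sigma^2$ and $v\le V$, the averaged $S_p$ criterion gives*

$$M-\sigma^2\le(1+o_P(1))(H_n-\sigma^2).$$

*For no predictor can the factor $1$ be replaced by a smaller constant. The hypotheses hold when $V$ is the profile of a fixed model with $\sigma>0$ and $\sigma_p>0$ for all $p$.*

The last case is that of Breiman and Freedman. The corollary also covers power laws without noise, and problems where the number of useful variables is proportional to $n$.

The exact solution extends to two other sampling schemes. In the first, some cases have no recorded response. The second includes covariate adjustment in a clinical trial.

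**Theorem 1.4.** *Let $k\ge1$ and $m=n+k$, and compute $\mu_j$ and $c_p$ for this $m$. Suppose the $X$'s are observed for $m$ cases, and consider either of these problems.*

(i) *Only $n$ responses are observed, and one of the other $k$ is to be predicted.*

(ii) *The vector $Y+J\theta$ is observed, where $J$ is a nonrandom $m\times k$ matrix with orthonormal columns. One coordinate of the unknown $\theta$ is to be estimated with squared error loss.*

*Fit the $k$ unknowns by minimizing $\sum c_p\mathrm{RSS}_p$, where $\mathrm{RSS}_p$ is the residual sum of squares of the $m$-vector $Y$ on the first $p$ variables. Then both claims of Theorem 1.1 hold, with this rule in place of $\hat Y^*$ and with $K_n$ replaced by*

$$K_{nk}=\frac1kE\operatorname{tr}(\Omega^TQ\Omega)^{-1}.$$

*Here $Q=\operatorname{diag}(1/\mu_j)$, and $\Omega$ is uniform on the $m\times k$ matrices with orthonormal columns.*

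These results use normality and a preassigned order. They also treat the covariance as wholly unknown, and the least favorable covariances are badly conditioned. Knowledge of the covariance can lower the error. The restriction on small weights in the criterion is a device for the proof, and we do not claim that its form is the best one.

The closest earlier work on (1.1) is by Goldenshluger and Tsybakov (2001, 2003). They extend the asymptotic theory of Pinsker (1980) to uncorrelated regressors with coefficients in an ellipsoid, in a range where the number of useful variables is $o(n)$. With $p$ proportional to $n$ and no ordering, Dicker (2016) shows that ridge regression is asymptotically minimax when the covariance is known. When it is unknown, Dicker (2013) finds the asymptotically best equivariant rule. Pathak, Wainwright, and Xiao (2024) determine minimax risks up to a constant factor when the law of the design is known. The exact finite-sample minimax risks known to us concern unrestricted coefficients, where least squares is minimax (Stein 1960; Mourtada 2022). Leeb (2008) treats the selection of a single equation when $p/n$ is not small.

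Averaging regression equations is studied by Breiman (1996) and Hansen (2007). For fixed designs, its connection with pooling adjacent violators appears in Beran and Dümbgen (1998) and Chen, Klusowski, and Tan (2023). Peng, Li, and Yang (2023) prove sharp adaptivity in that setting. The large-sample form of (1.5) is contained in Ando and Komaki (2023).

Two devices in the proofs are borrowed. Imposing a constraint only on the prior mean comes from Pinsker's theory. The reduction by the triangular group, with a prior on the remaining parameters, follows James and Stein (1961) and Giri, Kiefer, and Stein (1963). The main new step is Lemma 2.2, which gives a prior making the reduced problem exactly Gaussian.

## 2. PROOFS

Let $W_1,W_2,\dots$ be the result of orthonormalizing $X_1,X_2,\dots$ in the population. Then $Y=\sum b_jW_j+\epsilon$, where $b_j^2=v_{j-1}-v_j$. Nested least squares fits are the same for the $W$'s as for the $X$'s.

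Consider $m$ independent cases, and let $Y$ now denote their vector of responses. Apply Gram–Schmidt to the columns of $X(m,m)$ to get an orthogonal matrix $O$. Put $z=O^TY$, so that $\mathrm{RSS}_p=\sum_{j>p}z_j^2$.

**Lemma 2.1.** *The matrix $O$ is uniformly distributed and independent of $z$. Moreover,*

$$z_j=b_j\chi_{m+1-j}+\sqrt{v_j}\,\zeta_j,\qquad 1\le j\le m,$$

*where the chi variables and the $N(0,1)$ variables $\zeta_j$ are all independent.*

*Proof.* By Bartlett's decomposition, $W(m,m)=O\Psi$, where $O$ is uniform and $\Psi$ is upper triangular and independent of $O$. The entries of $\Psi$ are independent, with $\Psi_{jj}\sim\chi_{m+1-j}$ and $N(0,1)$ entries above the diagonal. The part of $Y$ not due to $W_1,\dots,W_m$ is $N(0,v_mI)$ and independent of $W(m,m)$. Hence $z$ is $\Psi b$ plus an $N(0,v_mI)$ vector independent of $(O,\Psi)$. Now read off the rows. ∎

The variance $v_j$ involves the later coefficients, so a Gaussian prior on $b$ does not make $z$ Gaussian. The following prior does.

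**Lemma 2.2.** *Let $\tau_1\ge\cdots\ge\tau_m\ge0$, and let $g_1,\dots,g_m$ be independent $N(0,1)$ variables. Define*

$$s_p=\sum_{j>p}\tau_jg_j^2\Big/\sum_{j>p}g_j^2\quad(p<m),\qquad s_p=0\quad(p\ge m). \tag{2.1}$$

*Then $s_p$ is nonincreasing, and $E\{s_p\}=\sum_{j>p}\tau_j/(m-p)$ for $p<m$. Let $b_j=\pm(s_{j-1}-s_j)^{1/2}$, with independent fair signs, and let $\Psi$ be independent of $b$. Then the coordinates of $\Psi b$ are independent $N(0,\tau_j)$ variables.*

*Proof.* The formula for the mean follows by symmetry. The ratios $B_j=g_j^2/\sum_{i\ge j}g_i^2$ are independent, with $B_j\sim\mathrm{Beta}(\frac12,\frac{m-j}2)$ and $B_m=1$. Also $s_j\le\tau_j$, and

$$s_{j-1}-s_j=B_j(\tau_j-s_j).$$

As in Lemma 2.1,

$$(\Psi b)_j=\pm(\tau_j-s_j)^{1/2}\,(B_j\chi^2_{m+1-j})^{1/2}+\sqrt{s_j}\,\zeta_j.$$

Condition on the ratios, signs, chi variables and normal variables belonging to the coordinates after $j$. This fixes $s_j$ and those coordinates. The product $B_j\chi^2_{m+1-j}$ has the $\chi_1^2$ distribution. So the two terms above are conditionally independent centered normals, with variances $\tau_j-s_j$ and $s_j$. Their sum is $N(0,\tau_j)$, whatever the values conditioned on. ∎

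The next lemma chooses the covariance of the $X$'s so that they reveal almost nothing beyond $O$. Write $f=Y-\epsilon$.

**Lemma 2.3.** *Fix $m$, $\sigma$, $\tau$ and $\rho>0$. There is a prior on models with error variance $\sigma^2$ and profile $\sigma^2+s_p$ such that the joint law of the $X$'s, $f$ and $\epsilon$ for $m$ cases is within $\rho$, in variation distance, of a law with these properties:*

(a) *$O$ is uniform.*

(b) *Given all the $X$'s, the vectors $f$ and $\epsilon$ are independent, with laws $N(0,O\operatorname{diag}(\tau)O^T)$ and $N(0,\sigma^2I)$.*

*Proof.* Draw $b$ as in Lemma 2.2. Independently draw an upper triangular matrix $A$ with positive diagonal. Let

$$(X_1,\dots,X_m)=(W_1,\dots,W_m)A,\qquad X_j=W_j\quad(j>m).$$

Then $X(m,m)=O\Psi A$ and $f=O\Psi b$, while the later $X$'s are independent of everything else. If $\Psi A$ is replaced by $A$, Lemma 2.2 gives (a) and (b). By dominated convergence, it is enough to find laws for $A$ along which the variation distance between $\Psi A$ and $A$ tends to $0$ for each fixed $\Psi$.

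Let column $j$ of $A^{-1}$ be

$$e^{\kappa u_j}\,(e^{3\kappa j}\xi_j,\,1,\,0,\dots,0)^T.$$

Here $u_j$ is uniform on $[-1,1]$, the vector $\xi_j$ is standard normal in $j-1$ dimensions, and all are independent. Multiplying $A^{-1}$ on the right by $\Psi$ or $\Psi^{-1}$ shifts $u_j$ by a constant of order $1/\kappa$. It shifts $\xi_j$ by a function of the $u$'s and the earlier $\xi$'s, of order $e^{-\kappa}\sum_{i<j}(1+\|\xi_i\|)$. These two changes of variables are inverse to each other and have Jacobian $1$. Both tend to the identity on the support as $\kappa\to\infty$. Scheffé's lemma completes the proof. ∎

We will use the inequality of Anderson (1955): if $Z$ is a centered Gaussian vector, then $P\{\|Z-a\|\le t\}\le P\{\|Z\|\le t\}$ for all $a$ and $t$.

*Proof of Theorems 1.1 and 1.4.* In problem (i), let $J$ consist of the last $k$ coordinate vectors. In either problem, put $\Omega=O^TJ$. This matrix is uniform and independent of $z$.

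When $k=1$, inserting a trial value $y$ for $Y_{n+1}$ increases the $p$th residual sum of squares of the data by $(y-\hat Y_p)^2/(1+\ell_p)$. So the rule for problem (i) is (1.4), and $K_{n1}=K_n$. It is therefore enough to prove Theorem 1.4.

*Claim (a).* Since $\sum c_p\mathrm{RSS}_p=z^TQz$, the vector of errors is, up to sign,

$$(\Omega^TQ\Omega)^{-1}\Omega^TQz.$$

The law of $\Omega$ is unchanged by permuting its columns or changing the signs of its rows. Hence every coordinate of the error has mean square $\sum\alpha_jE\{z_j^2\}$, where

$$\alpha_j=\frac1kE\{Q\Omega(\Omega^TQ\Omega)^{-2}\Omega^TQ\}_{jj}=\frac{\partial K_{nk}}{\partial\mu_j}.$$

Note that $\alpha_j\ge0$ and $\sum\alpha_j\mu_j=K_{nk}$.

By the Gauss–Markov theorem, $\operatorname{tr}(\Omega^TQ\Omega)^{-1}$ is the minimum of $\operatorname{tr}(L\operatorname{diag}(\mu)L^T)$ over matrices $L$ with $L\Omega=I$. So $K_{nk}$ is a concave function of $\mu$. It is also symmetric. On the segment joining $\mu$ to the vector with $\mu_j$ and $\mu_{j+1}$ exchanged, it has equal values at the two ends. Therefore $\alpha_j\le\alpha_{j+1}$, with equality if $\mu_j=\mu_{j+1}$.

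Put $\alpha_0=0$ and $\gamma_p=(m-p)(\alpha_{p+1}-\alpha_p)\ge0$. Since $E\{\mathrm{RSS}_p\}=(m-p)v_p$, summation by parts gives $U=\sum\gamma_pv_p$. If $\gamma_p>0$, then either $p=0$ or $\bar T$ changes slope at $p$. In both cases $T_p=\bar T_p$. Consequently

$$\sum\gamma_pV_p=\sum(\alpha_{p+1}-\alpha_p)\bar T_p=\sum\alpha_j\mu_j=K_{nk}.$$

*Claim (b).* Use Lemma 2.3 with $\tau_j=\mu_j-\sigma^2$. For $p<m$, the prior mean of $v_p$ is $\bar T_p/(m-p)\le V_p$. For $p\ge m$, we have $v_p=\sigma^2\le V_p$.

Under the approximating law, given the $X$'s, the vector $Y$ is Gaussian with inverse covariance $OQO^T$. In problem (i), the missing responses are thus conditionally Gaussian with covariance $(\Omega^TQ\Omega)^{-1}$. In problem (ii), give $\theta$ an independent $N(0,\lambda^{-1}I)$ prior. Its posterior is Gaussian with covariance $(\Omega^TQ\Omega+\lambda I)^{-1}$. The expected diagonal entries equal $K_{nk}$ in the first case, and tend to $K_{nk}$ as $\lambda\to0$ in the second.

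Truncate the squared error at a level $B$. By Anderson's inequality, the conditional mean is still the best rule. Choose $\lambda$ small and $B$ large enough that its truncated risk exceeds $K_{nk}-\delta/2$. Then take $\rho=\delta/(2B)$. ∎

We turn to fixed weights, and may suppose that $X_j=W_j$. For $p\le q\le n-2$, put

$$\phi_p=\frac{n-1}{n-1-p},\qquad G_{pq}=G_{qp}=v_q\phi_p,$$

$$M_{pq}=E\{(Y_{n+1}-\hat Y_p)(Y_{n+1}-\hat Y_q)\mid\text{data}\}.$$

Theorem 1.3 of Breiman and Freedman (1983) says that the error in the $p$ fitted coefficients has squared length distributed as $v_p\chi_p^2/\chi_{n-p+1}^2$, the two chi-squared variables being independent. Adding $v_p$ gives $M_{pp}$. Also

$$2M_{pq}=M_{pp}+M_{qq}-D_{pq}, \tag{2.2}$$

where $D_{pq}$ is the squared distance between the two fitted coefficient vectors.

**Lemma 2.4.** *For $p<q$, let $b'=(b_{p+1},\dots,b_q)$. Then $D_{pq}$ is distributed as*

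$$\big\|b'+\sqrt{v_q}\,\xi/\chi_{n-q+1}\big\|^2\,\big(1+\chi_p^2/\chi_{n-p+1}^2\big),$$

*where $\xi$ is standard normal in $q-p$ dimensions and all the variables are independent.*

*Proof.* Let $\hat b$ consist of the last $q-p$ coefficients in the larger equation. Let $\Gamma$ be the coefficient matrix from regressing columns $p+1,\dots,q$ on $X(n,p)$. Then $D_{pq}=\|\hat b\|^2+\|\Gamma\hat b\|^2$.

Given $X(n,p)$, the vector $\hat b$ depends only on components orthogonal to its column space, while $\Gamma$ depends only on components within that space. Conditionally, $\hat b$ is a least squares estimate from $n-p$ observations, and its law does not involve $X(n,p)$. So $\hat b$ is independent of $\Gamma$. The error $\hat b-b'$ is spherically symmetric, and the cited theorem gives its length. The same theorem gives the law of $\|\Gamma u\|^2$ for any fixed unit vector $u$. ∎

*Proof of Theorem 1.2.* By Lemma 2.4,

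$$E\{D_{pq}\}=\phi_p(v_p-v_q)+v_q(\phi_q-\phi_p).$$

Then (2.2) gives $E\{M_{pq}\}=G_{pq}$, which proves (1.5).

Put $N=n-1$. If $v_{N-1}=0$, the minimum of $G$ is $0$. Otherwise form $T$ and $\mu$ from $v$, with $m=N$. Let $a_j=\sum_{p<j}w_p/(N-p)$. The probabilities $w$ correspond one to one with the sequences $0=a_0\le a_1\le\cdots\le a_N$ having sum $1$. In these terms,

$$G(w)=N\sum_{p<N}T_p(a_{p+1}^2-a_p^2)\ge N\sum_{p<N}\bar T_p(a_{p+1}^2-a_p^2)=N\sum_j\mu_ja_j^2\ge H_N(v). \tag{2.3}$$

The last step is the Cauchy–Schwarz inequality. Both inequalities are equalities when $a_j$ is proportional to $1/\mu_j$.

Jensen's inequality gives $K_n\ge H_{n+1}$. For the other side, use the weights that are optimal for $V$. Their error (1.5) is linear in $v$, with nonnegative coefficients. Its mean under the prior of Theorem 1.1(b) is therefore at most $H_{n-1}(V)$. ∎

As a minimum of the expressions (1.5), $H_N(v)$ is nonincreasing in $N$ and nondecreasing in $v$.

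Two more lemmas are needed for Theorem 1.3(a). Write

$$F(w)=G(w)-\sigma^2,\qquad F_p=G_{pp}-\sigma^2,\qquad M(w)=\sum w_pw_qM_{pq}.$$

Note that $G_{pq}\ge\sigma^2$ and $F_p\ge\sigma_p^2+v_pp/n$. Following Breiman and Freedman, we separate out the term $S_n=n^{-1}\sum_{i\le n}(\epsilon_i^2-\sigma^2)$, which is common to all the equations.

**Lemma 2.5.** *For $\eta>0$ there is a constant $C_\eta$ such that, for $n\ge C_\eta$ and any model, with probability at least $1-\eta$,*

$$|M(w)-G(w)|+|\hat U(w)-G(w)-S_n|\le\eta F(w)+C_\eta\sigma^2/n$$

*for all eligible $w$.*

*Proof.* Take $p\le q\le n-n/\log n$, and put

$$\Delta_{pq}=[(F_p+F_q)v_p/n]^{1/2}.$$

Measure random variables in the $L_{15}$ norm. Let $\lesssim$ denote inequality up to an absolute constant times a fixed power of $\phi_q$. We claim that

$$E_{pq}=|M_{pq}-G_{pq}|+|R_{nq}\phi_p-G_{pq}-S_n|\lesssim\Delta_{pq}. \tag{2.4}$$

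For $j\le q$ and $\nu\ge n-q+1$, the ratio $\chi_j^2/\chi_\nu^2$ differs from its mean by $\lesssim\sqrt j/n$. Thus $M_{pp}$ and $M_{qq}$ differ from their means by $\lesssim\Delta_{pq}$. In Lemma 2.4, the first factor has mean $\lesssim v_p$, and it differs from that mean by

$$\lesssim\sigma_p\sqrt{v_q/n}+v_q\sqrt q/n\lesssim\Delta_{pq}.$$

The second factor has mean $\phi_p$ and differs from it by $\lesssim\sqrt p/n$. By independence and (2.2), the first term of $E_{pq}$ obeys (2.4).

For the second term, let $\Pi$ project onto the column space of $X(n,q)$, and let $e$ be the $n$-vector of values of $\sum_{j>q}b_jW_j$. Then

$$\begin{aligned}(n-q)(R_{nq}-v_q-S_n)={}&qS_n-(\|\Pi\epsilon\|^2-q\sigma^2)\\&+\big(\|(I-\Pi)e\|^2-(n-q)\sigma_q^2\big)+2\langle(I-\Pi)\epsilon,e\rangle.\end{aligned}$$

Here $\Pi$, $\epsilon$ and $e$ are independent. The four terms have norms of order at most $\sigma^2q/\sqrt n$, $\sigma^2\sqrt q$, $\sigma_q^2\sqrt n$ and $\sigma\sigma_q\sqrt n$. Each is $\lesssim n\Delta_{pq}$. Also $(\phi_p-1)S_n\lesssim\sigma^2p/n^{3/2}\lesssim\Delta_{pq}$. This proves (2.4).

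In the range considered, $\phi_q=O(\log(e+q))$. By Markov's inequality, $P\{E_{pq}>B(1+q)^{1/5}\Delta_{pq}\}$ is at most a constant times $B^{-15}(1+q)^{-3}$ times a fixed power of $\log(e+q)$. This is summable over the pairs $p\le q$. Choose $B$ so that the sum is less than $\eta$, and suppose that none of these events occurs.

Let $w$ be eligible, with largest index $q$. Abbreviate $x=\log(e+q)$, $F=F(w)$ and $G=G(w)$. Every index $p$ used by $w$ has $F_p\le x^2F$ and $v_p\le x^2G$. So the quantity to be bounded is at most

$$2B(1+q)^{1/5}x^2(FG/n)^{1/2}. \tag{2.5}$$

We may suppose that $G>0$. Put $d=nF/G$. If $F>\sigma^2$, then $d>n/2$. Otherwise $G\le2\sigma^2$, while $F\ge\sigma^2q/(nx^2)$. In both cases $q\le2x^2d$, so that $(1+q)^{1/5}x^2=O((1+d)^{1/4})$. Hence (2.5) is at most a constant times $(1+d)^{3/4}G/n$. For a suitable $C'$, this is at most

$$(\tfrac12\eta d+C')G/n=\tfrac12\eta F+C'(F+\sigma^2)/n.$$

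The lemma follows for large $n$. ∎

**Lemma 2.6.** *For $\delta$ and $\eta$ in $(0,\frac12)$ there is a constant $C$ such that, for $n\ge C$ and any model, some eligible $w'$ has*

$$F(w')\le\frac{1+2\eta}{(1-2\eta)^2}\,[H_{\lfloor(1-\delta)n\rfloor}(v)-\sigma^2]+C\sigma^2/n.$$

*Proof.* Let $w$ be optimal in (2.3) for $N=\lfloor(1-\delta)n\rfloor$. At sample size $n$ we then have $F(w)\le H_N(v)-\sigma^2$, and $\phi_p\le1/\delta$ on the support of $w$. Remove mass $\eta$ from each end of $w$ and renormalize, to get $\tilde w$. Then $F(\tilde w)\le F(w)/(1-2\eta)^2$.

If $\tilde w_p>0$, then $w$ gives mass at least $\eta$ both to $[0,p]$ and to $[p,\infty)$. So $F(w)\ge\eta^2\sigma_p^2$ and $F(w)\ge\eta^2\sigma^2(\phi_p-1)$. It follows that

$$F_p=\sigma_p^2\phi_p+\sigma^2(\phi_p-1)\le(1+1/\delta)F(w)/\eta^2.$$

Now use Maurey's sampling argument. Let $w'$ be the empirical distribution of $L$ independent draws from $\tilde w$. Then

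$$E\{F(w')\}\le F(\tilde w)+L^{-1}\sum\tilde w_pF_p.$$

Fix $L\ge(1+1/\delta)/\eta^3$. Some realization has $F(w')\le(1+\eta)F(w)/(1-2\eta)^2$.

For large $n$, this $w'$ is eligible if its largest index is at least $q=\lceil e^L\rceil$. If its largest index is smaller, then $\sigma_q^2\le F(w')$. In that case use the point mass at $q$, for which

$$F_q\le\phi_qF(w')+\sigma^2(\phi_q-1).$$

Since $\phi_q=1+O(1/n)$, the lemma follows. ∎

*Proof of Theorem 1.3.*

*Claim (a).* Take $w'$ from Lemma 2.6. Since $\hat U(\hat w)\le\hat U(w')$, on the event of Lemma 2.5 we have

$$(1-\eta)F(\hat w)\le(1+\eta)F(w')+2C_\eta\sigma^2/n,$$

$$M(\hat w)-\sigma^2\le(1+\eta)F(\hat w)+C_\eta\sigma^2/n.$$

Now choose $\eta$ small in terms of $\delta$.

*Claim (b).* The plan is to shrink the least favorable prior slightly, so that it often obeys the bound, and then to try the predictor on $k$ new cases. Put $\eta=\delta/6$ and $\rho=\eta\delta/6$. The integers $k$ and $j_0$ will be large in terms of $\delta$, and $C$ will be large in terms of all three. Let $m=n+k$ and $N=\lceil(1+\delta)n\rceil$.

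Compute $\mu_1,\dots,\mu_N$ by (1.3), with $N$ in place of $m$ there and with $V_{\min(p,m)}$ in place of $V_p$. Let $H$ be their harmonic mean. Then $H\ge H_N(V)$, and $\mu_j=V_m$ for $j>m$. Since $M\ge\sigma^2$, we may assume that $H-\sigma^2>C\sigma^2/n$. Then

$$d=\sum_{j\le N}(1-\sigma^2/\mu_j)=N(H-\sigma^2)/H\ge C/2.$$

Define $\tau(t)=\mu_{\lceil t\rceil}-\sigma^2$ on $(0,N]$. Let $r=(N-j_0)/m$, which lies between $1+\delta/2$ and $2$, and let $t_j=j_0+jr$. For $1\le j\le m$, let $\tau_j$ be $1-\eta$ times the average of $\tau(t)$ over $(t_{j-1},t_j]$. Use the prior of Lemma 2.3 for this sequence.

Let $H'$ be the harmonic mean of the numbers $\sigma^2+\tau_j$. We claim that

$$H'-\sigma^2\ge(1-\eta)(1-j_0/d)(H-\sigma^2)\ge(1-2\eta)(H-\sigma^2). \tag{2.6}$$

Indeed, $H-\sigma^2=\sum(1-\sigma^2/\mu_j)\big/\sum(1/\mu_j)$, and dropping the first $j_0$ terms multiplies this by at least $1-j_0/d$. Averaging over intervals cannot lower a harmonic mean. The factor $1-\eta$ is accounted for by concavity of the harmonic mean.

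Next we show that $v\le V$ with prior probability at least $\frac12$. Only $p<m$ needs attention. Let $a$ and $\bar a$ be the averages of $\tau(t)$ over $(t_p,t_{p+1}]$ and $(t_p,N]$. Put

$$\lambda=\frac{t_p-p}{N-p},\qquad s=\lambda a+(1-\lambda)\bar a.$$

Then $\bar a\le s\le a$. Because $\tau(t)$ is nonincreasing and $\bar T\le T$,

$$s\le\frac1{N-p}\int_p^N\tau(t)\,dt\le V_p-\sigma^2.$$

If $a=0$ or $\lambda\ge1-\eta$, then $s_p\le\tau_{p+1}\le s$ with certainty. Otherwise,

$$(m-p)\lambda=(1-\lambda)(t_p-p)/r\ge\tfrac12\eta(j_0+\delta p/2).$$

By (2.1), the event $s_p>s$ means that $\sum_{j>p}y_jg_j^2>0$, where $y_j=\eta(\tau_j-s)/(8a)$. For $|y|\le\frac14$ we have $\log E\{e^{yg_j^2}\}\le y+2y^2$. Also $\sum_{j>p}\tau_j\le(1-\eta)(m-p)s$ and $(\tau_j-s)^2\le a(\tau_j+s)$. Since $s\ge\lambda a$, it follows that

$$P\{s_p>s\}\le\exp\{-\eta^2(m-p)s/(16a)\}\le\exp\{-\eta^3(j_0+\delta p/2)/32\}.$$

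The sum over $p$ is less than $\frac12$ when $j_0$ is large.

Now apply the given predictor separately to each of the $k$ new cases, and let

$$Z=\frac1k\sum_{i=n+1}^{m}(f_i-\hat Y_{(i)})^2,$$

where $\hat Y_{(i)}$ is the prediction for case $i$. Put $Q=\operatorname{diag}(1/(\sigma^2+\tau_j))$. Under the approximating law of Lemma 2.3, condition on all the $X$'s and the $n$ observed responses. The new $f_i$ are then Gaussian with covariance $(\Omega^TQ\Omega)^{-1}-\sigma^2I$.

For a nonnegative diagonal matrix $\Lambda$ with average entry $\bar\Lambda$, the second moments of $\Omega^T\Lambda\Omega$ give, in the Frobenius norm,

$$E\,\|\Omega^T\Lambda\Omega-\bar\Lambda I\|^2\le2k^2\bar\Lambda^2\,\frac{\max_j\Lambda_{jj}}{\operatorname{tr}\Lambda}.$$

For $\Lambda=Q$, the last ratio is at most $5/(\delta n)$, because at least $\delta n/5$ entries equal the maximum. For $\Lambda=I-\sigma^2Q$, the entries are at most $1$, and the trace is $m(H'-\sigma^2)/H'\ge d/4$ by (2.6). So for large $C$, except with probability $\rho$, every eigenvalue $\omega$ of $\Omega^TQ\Omega$ satisfies

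$$\omega\le(1+\eta)/H',\qquad1-\sigma^2\omega\ge(1-\eta)(1-\sigma^2/H').$$

These imply $1/\omega-\sigma^2\ge(1-2\eta)(H'-\sigma^2)$. Choose $k$ so that $P\{\chi_k^2\le(1-\eta)k\}\le\rho$. Anderson's inequality and Lemma 2.3 then show that, under the prior,

$$P\{Z\le(1-3\eta)(H'-\sigma^2)\}\le3\rho. \tag{2.7}$$

Given the model and the data, $Z$ has mean $M-\sigma^2$. If this mean is at most $(1-4\eta)(H'-\sigma^2)$, Markov's inequality gives the event in (2.7) conditional probability at least $\eta$. Hence

$$P\{M-\sigma^2\le(1-4\eta)(H'-\sigma^2)\}\le3\rho/\eta=\delta/2.$$

The models with $v\le V$ carry at least half the prior mass. In one of them, therefore, this event has probability at most $\delta$. Since $(1-4\eta)(1-2\eta)\ge1-\delta$, inequality (2.6) completes the proof. ∎

*Proof of Corollary 1.1.* We need to know that $H_N$ changes slowly with $N$. Take $v=V$ in (2.3), and drop the requirement that the $a_j$ sum to $1$. The corresponding normalized weights satisfy

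$$\Big(\sum_{j\le N}a_j\Big)^2(G-\sigma^2)=N\sum_{j\le N}\big[V_j-\sigma^2+(N+1-j)(V_{j-1}-V_j)\big]a_j^2+\sigma^2\sum_{1\le i<j\le N}(a_i-a_j)^2.$$

The right side is nondecreasing in $N$. Let $N<N'$, and use the first $N$ terms of the sequence that is optimal for $N'$. Each term of that sequence is at most $H_{N'}/(N'V_{N'})$. We obtain

$$\Big(1-\frac{N'-N}{N'}\cdot\frac{H_{N'}}{V_{N'}}\Big)_+^2\,(H_N-\sigma^2)\le H_{N'}-\sigma^2\le H_N-\sigma^2.$$

Under the first hypothesis, both bracketed quantities in Theorem 1.3, evaluated at $V$, are therefore $(1+O(\delta))(H_n-\sigma^2)$. Under the second, $\sigma^2/n=o(H_n-\sigma^2)$. Since $H_N(v)\le H_N(V)$ and $\delta$ is arbitrary, the first two assertions follow.

Finally, take a fixed model with $\sigma>0$ and every $\sigma_p>0$. Then $H_n\le v_0=O(v_{2n})$. For any fixed $q$, every $w$ gives mass at least $\frac12$ to $[0,q]$ or to $[q,\infty)$. Thus

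$$H_n-\sigma^2\ge\tfrac14\min(\sigma_q^2,\ \sigma^2q/n),$$

and $n(H_n-\sigma^2)\to\infty$. ∎
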